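# A Short Convergence Proof for Mann-Type Inertial Subgradient Extragradient Rules for Variational Inequalities and Common Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a real Hilbert space, consider a variational inequality problem (VIP) with a Lipschitzian pseudomonotone mapping $A$ such that $\|A(\cdot)\|$ is sequentially weakly lower semicontinuous on the feasible set. Consider also the common fixed-point problem (CFPP) of finitely many nonexpansive mappings and one quasi-nonexpansive mapping with a demiclosedness property. Ceng and Yao showed that, if a common solution exists and the parameters are suitably chosen, two Mann-type inertial subgradient extragradient rules converge strongly to one. We give a short, self-contained proof of both theorems under their original hypotheses. It uses one energy inequality and one subsequence, along which the error tends to its upper limit and almost does not decrease. The lemmas of Xu and Maingé and the usual division into two cases are not needed.

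**Keywords:** inertial subgradient extragradient rule; variational inequality problem; pseudomonotone mapping; quasi-nonexpansive mapping; common fixed point; strong convergence

**MSC:** 47H09; 47H10; 47J20; 47J25

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $P_C$ be the metric projection onto $C$. For $A:H\to H$, the variational inequality problem (VIP) asks for a point of
$$\mathrm{VI}(C,A)=\{q\in C:\langle Aq,x-q\rangle\ge0\ \ \forall x\in C\}.$$
The common fixed-point problem (CFPP) of mappings $T,T_1,\dots,T_N$ asks for a point lying in all of their fixed-point sets $\mathrm{Fix}(T),\mathrm{Fix}(T_1),\dots,\mathrm{Fix}(T_N)$.

Korpelevich's extragradient method [1] for the VIP projects onto $C$ twice in each step. Censor, Gibali and Reich [2] showed that a half-space suffices for the second projection:
$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\\ C_n=\{z\in H:\langle x_n-\lambda Ax_n-y_n,z-y_n\rangle\le0\},\\ x_{n+1}=P_{C_n}(x_n-\lambda Ay_n).\end{cases}$$
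For monotone Lipschitzian $A$, Kraikaew and Saejung [3] obtained strong convergence by adding a Halpern step, and Thong and Hieu [4] studied an inertial version. Ceng and Yao [5] then proposed two rules for the joint VIP and CFPP with pseudomonotone $A$. These combine inertia, adaptive step sizes, a viscosity term and a cyclic sweep through $T_1,\dots,T_N$.

The error $\|x_n-x^*\|$ of these rules, where $x^*$ is the intended limit, need not be monotone. The proof in [5] derives three estimates for its square and then distinguishes two cases. One is settled by Xu's lemma (see [6]) and the other by Maingé's lemma [7]. The identification of weak cluster points is referred to [8].

Shorter ways to handle a nonmonotone error are known. Saejung and Yotkaew [9] placed both cases inside one scalar lemma. One can also absorb the residual into the forcing term of Xu's recursion, as in the recent [10, Lemma 2.2]. Applied to single steps, these devices make the residual small at selected indices only. This does not suffice when $N\ge2$, since the same $T_i$ may be used at all those indices. Cyclic orders are covered by the general theory of the hybrid steepest descent method [11–14], from which we take the idea of examining several consecutive residuals; see in particular [14, Theorem 2.17].

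We prove the two theorems of [5], under their original hypotheses (A1)–(A5) below, without any of these convergence results. The point is to select indices at which the error almost does not decrease *and also tends to its upper limit*. The error cannot have been appreciably larger just before such an index, so the residuals of the preceding steps must be small too. Thus a single choice of subsequence deals with both the lack of monotonicity and the cyclic order.

Section 2 contains three elementary lemmas. Section 3 states the algorithms, proves their convergence and compares the proof with that of [5]. Section 4 gives two examples.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A mapping $S:H\to H$ is called

(i) *$L$-Lipschitzian* if $\|Sx-Sy\|\le L\|x-y\|$ for all $x,y$, and *nonexpansive* if this holds with $L=1$;

(ii) *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Sx-Sy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$;

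(iii) *pseudomonotone* if $\langle Sx,y-x\rangle\ge0$ implies $\langle Sy,y-x\rangle\ge0$;

(iv) *quasi-nonexpansive* if $\mathrm{Fix}(S)\ne\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in\mathrm{Fix}(S)$.

We call $I-S$ *demiclosed at zero* if $q_k\rightharpoonup q$ and $q_k-Sq_k\to0$ imply $Sq=q$.

The projection onto a nonempty closed convex set $K$ is nonexpansive, and $P_Kx$ is characterized among the points of $K$ by
$$\langle x-P_Kx,\,y-P_Kx\rangle\le0\qquad\forall y\in K.\tag{1}$$
For finitely many vectors $e_i$ and weights $\omega_i\ge0$ with sum $1$,
$$\Big\|\sum_i\omega_ie_i\Big\|^2=\sum_i\omega_i\|e_i\|^2-\sum_{i<j}\omega_i\omega_j\|e_i-e_j\|^2.\tag{2}$$
See [15] for these facts. The first lemma is also classical: part (ii) is Browder's demiclosedness principle and part (iii) is Minty's lemma.

**Lemma 1.** *Let $S,A:H\to H$.*

(i) *If $S$ is quasi-nonexpansive, then $\mathrm{Fix}(S)$ is closed and convex.*

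(ii) *If $S$ is nonexpansive, then $I-S$ is demiclosed at zero.*

(iii) *If $A$ is continuous and pseudomonotone, then $\mathrm{VI}(C,A)=\{q\in C:\langle Ax,x-q\rangle\ge0\ \forall x\in C\}$. In particular, this set is closed and convex.*

**Proof.** (i) $\mathrm{Fix}(S)$ is the intersection over $x\in H$ of the sets $\{p:\|Sx-p\|\le\|x-p\|\}$, each of which is a closed half-space or $H$.

(ii) If $q_k\rightharpoonup q$ and $q_k-Sq_k\to0$, then $\|q_k-Sq\|\le\|q_k-q\|+o(1)$. Squaring gives $\|q-Sq\|^2+2\langle q_k-q,q-Sq\rangle\le o(1)$, so $Sq=q$.

(iii) Pseudomonotonicity gives "$\subset$". For "$\supset$", replace $x$ by $q+t(x-q)$, divide by $t$ and let $t\downarrow0$. □

The next lemma is known in substance. Perturbing the test point is an idea used by Vuong [16], and the alternative "$q$ satisfies Minty's inequality or $Aq=0$" appears in Liu and Yang [17].

**Lemma 2.** *Let $A:H\to H$ be continuous and pseudomonotone. Suppose that $q_k\in C$, $q_k\rightharpoonup q$, $\|Aq\|\le\liminf_k\|Aq_k\|$, and*
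$$\liminf_{k\to\infty}\langle Aq_k,x-q_k\rangle\ge0\qquad\forall x\in C.$$
*Then $q\in\mathrm{VI}(C,A)$.*

**Proof.** Since $C$ is weakly closed, $q\in C$. If $q\notin\mathrm{VI}(C,A)$, Lemma 1(iii) gives $x\in C$ with $\langle Ax,x-q\rangle<0$. Now $A$ is continuous at $x$, and $\{q_k\}$ is bounded with weak limit $q$. Hence there are $\varepsilon>0$ and $k_0$ such that $\langle Au,u-q_k\rangle<0$ whenever $\|u-x\|\le\varepsilon$ and $k\ge k_0$. By pseudomonotonicity, $\langle Aq_k,u-q_k\rangle<0$ for the same $u$ and $k$. Taking the supremum over $u$ gives
$$\langle Aq_k,x-q_k\rangle+\varepsilon\|Aq_k\|\le0\qquad\forall k\ge k_0.$$
Therefore $Aq_k\to0$, and so $Aq=0$. But then $q\in\mathrm{VI}(C,A)$, a contradiction. □

The last lemma selects our subsequence. It is a one-sided discrete analogue of the fluctuation lemma for differentiable functions [18]. Its proof adapts Maingé's device of taking a last index [7].

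**Lemma 3.** *Let $\{a_n\}$ be a bounded real sequence with $\ell=\limsup_na_n$. Let $\beta_n>0$ and $\sum_n\beta_n=\infty$. Then there are indices $n_k\to\infty$ such that*
$$a_{n_k+1}\to\ell\qquad\text{and}\qquad\liminf_{k\to\infty}\frac{a_{n_k+1}-a_{n_k}}{\beta_{n_k}}\ge0.\tag{3}$$

**Proof.** Fix $k\ge1$. The set $J=\{n\ge k:a_{n+1}-a_n\ge-\beta_n/k\}$ is nonempty, since otherwise $a_n\to-\infty$. Choose $m>\min J$ with $a_m>\ell-1/k$, and let $n_k$ be the largest element of $J$ smaller than $m$. The sequence decreases from index $n_k+1$ to index $m$, so $a_{n_k+1}\ge a_m>\ell-1/k$. Together with $n_k\in J$, this gives (3). □

## 3. Iterative Algorithms and Their Convergence

The following hypotheses are those of [5]. They remain in force throughout this section.

**(A1)** $T_1,\dots,T_N:H\to H$ are nonexpansive, $T:H\to H$ is quasi-nonexpansive, and $I-T$ is demiclosed at zero.

**(A2)** $A:H\to H$ is $L$-Lipschitzian and pseudomonotone, and $\|Aq\|\le\liminf_k\|Aq_k\|$ whenever $q_k\in C$ and $q_k\rightharpoonup q$.

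**(A3)** $\Omega:=\mathrm{VI}(C,A)\cap\mathrm{Fix}(T)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i)\neq\emptyset$.

**(A4)** $f:H\to H$ is a contraction with constant $\delta\in[0,1)$, and $F:H\to H$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian. Moreover, $0<\rho<2\eta/\kappa^2$ and $\delta<\tau:=1-\sqrt{1-\rho(2\eta-\rho\kappa^2)}$.

**(A5)** $\beta_n,\gamma_n,\zeta_n\in(0,1)$ and $\tau_n>0$ satisfy $\beta_n+\gamma_n<1$, $\beta_n\to0$, $\sum_n\beta_n=\infty$ and $\tau_n/\beta_n\to0$. The sequences $\{\gamma_n\}$ and $\{\zeta_n\}$ are bounded away from $0$ and $1$.

Let $[n]$ denote the element of $\{1,\dots,N\}$ congruent to $n$ modulo $N$.

**Algorithm 1** ([5]). **Initialization:** Take $\lambda_1>0$, $\alpha>0$, $\mu\in(0,1)$ and $x_0,x_1\in H$.

**Iterative Steps:** For $n=1,2,\dots$, do the following.

*Step 1.* Pick $\alpha_n\in[0,\alpha]$ with $\alpha_n\|x_n-x_{n-1}\|\le\tau_n$.

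*Step 2.* Set $w_n=x_n+\alpha_n(x_n-x_{n-1})$ and $y_n=P_C(w_n-\lambda_nAw_n)$.

*Step 3.* Set $z_n=P_{C_n}(w_n-\lambda_nAy_n)$, where $C_n=\{z\in H:\langle w_n-\lambda_nAw_n-y_n,z-y_n\rangle\le0\}$.

*Step 4.* With $(s_n,t_n)=(Tz_n,\,T_{[n]}w_n)$, set
$$v_n=\zeta_nx_n+(1-\zeta_n)t_n,\qquad x_{n+1}=\beta_nf(x_n)+\gamma_ns_n+((1-\gamma_n)I-\beta_n\rho F)v_n,$$
$$\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\ \mu\dfrac{\|w_n-y_n\|^2+\|z_n-y_n\|^2}{2\langle Aw_n-Ay_n,z_n-y_n\rangle}\Big\}&\text{if the denominator is positive},\\ \lambda_n&\text{otherwise.}\end{cases}\tag{4}$$

We first identify the limit. Put
$$h=I-\rho F,\qquad G=\rho F-f=I-(f+h),\qquad\sigma=\tau-\delta\in(0,1].$$
Expanding the square gives
$$\|hx-hy\|^2\le(1-2\rho\eta+\rho^2\kappa^2)\|x-y\|^2=(1-\tau)^2\|x-y\|^2.$$
Thus $f+h$ is a contraction with constant $1-\sigma$, and $G$ is $\sigma$-strongly monotone. By Lemma 1, $\Omega$ is closed and convex, so the contraction $P_\Omega(f+h)$ has a unique fixed point $x^*$. By (1), $x^*$ is the unique point of $\Omega$ satisfying
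$$\langle Gx^*,p-x^*\rangle\ge0\qquad\forall p\in\Omega.\tag{5}$$
We write $d_n=\|x_n-x^*\|$.

The next lemma is the usual subgradient extragradient estimate; compare [2] and [5, Lemmas 8 and 9].

**Lemma 4.** *The sequence $\{\lambda_n\}$ has a positive limit, and for all large $n$,*
$$\|z_n-x^*\|^2\le\|w_n-x^*\|^2-\tfrac{1-\mu}{2}E_n,\qquad\text{where }E_n:=\|w_n-y_n\|^2+\|z_n-y_n\|^2.$$

**Proof.** Since $2\langle Aw_n-Ay_n,z_n-y_n\rangle\le LE_n$, the nonincreasing sequence $\{\lambda_n\}$ is bounded below by $\min\{\lambda_1,\mu/L\}$. So it has a positive limit, and $\lambda_n/\lambda_{n+1}\to1$.

By (1), $x^*\in C\subset C_n$. Using in turn (1) for $C_n$, the inclusion $z_n\in C_n$, and Lemma 1(iii), we have
$$\begin{aligned}\langle w_n-\lambda_nAy_n-z_n,\,x^*-z_n\rangle&\le0,\\ \langle w_n-\lambda_nAw_n-y_n,\,z_n-y_n\rangle&\le0,\\ \lambda_n\langle Ay_n,\,x^*-y_n\rangle&\le0.\end{aligned}$$
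Add these inequalities, double the result and apply (4):
$$2\langle w_n-z_n,x^*-z_n\rangle+2\langle w_n-y_n,z_n-y_n\rangle\le2\lambda_n\langle Aw_n-Ay_n,z_n-y_n\rangle\le\mu\frac{\lambda_n}{\lambda_{n+1}}E_n.$$
The left side equals $\|z_n-x^*\|^2-\|w_n-x^*\|^2+E_n$, and eventually $\mu\lambda_n/\lambda_{n+1}\le(1+\mu)/2$. □

Define
$$u_n=\gamma_ns_n+(1-\gamma_n)v_n,\qquad g_n=\rho Fv_n-f(x_n),$$
and let the *residual* $r_n\ge0$ be given by
$$r_n^2=E_n+\|Tz_n-x_n\|^2+\|T_{[n]}w_n-x_n\|^2.$$
Both $u_n$ and $v_n$ are convex combinations of $x_n$, $Tz_n$ and $T_{[n]}w_n$. Hence Step 4 gives
$$x_{n+1}=u_n-\beta_ng_n,\qquad\|u_n-x_n\|\le r_n,\qquad\|v_n-x_n\|\le r_n.\tag{6}$$

**Lemma 5.** *The sequences $\{x_n\}$, $\{u_n\}$ and $\{g_n\}$ are bounded, and there is $c>0$ such that*
$$d_{n+1}^2+c\,r_n^2\le d_n^2-2\beta_n\langle g_n,u_n-x^*\rangle+o(\beta_n)\qquad(n\to\infty).\tag{7}$$

**Proof.** Let $n$ be so large that the estimate of Lemma 4 holds and $\tau_n\le\beta_n$. Since $\|w_n-x_n\|\le\tau_n$, each of $x_n,w_n,z_n,s_n,t_n,v_n,u_n$ lies within $d_n+\tau_n$ of $x^*$. We have
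$$x_{n+1}=\gamma_ns_n+(1-\beta_n-\gamma_n)v_n+\beta_n\big(f(x_n)+h(v_n)\big)$$
and $f(x^*)+h(x^*)=x^*-Gx^*$. Consequently,
$$d_{n+1}\le(1-\sigma\beta_n)(d_n+\tau_n)+\beta_n\|Gx^*\|\le\max\Big\{d_n,\frac{1+\|Gx^*\|}{\sigma}\Big\}.$$
So $\{x_n\}$ is bounded, and hence so are $\{u_n\}$, $\{v_n\}$ and $\{g_n\}$.

By (A5), the weights of $x_n$, $Tz_n$ and $T_{[n]}w_n$ in $u_n$ are all at least some fixed $\theta>0$. Identity (2) and Lemma 4 give
$$\begin{aligned}\|u_n-x^*\|^2&\le(d_n+\tau_n)^2-\theta\tfrac{1-\mu}{2}E_n-\theta^2\big(\|Tz_n-x_n\|^2+\|T_{[n]}w_n-x_n\|^2\big)\\&\le d_n^2-c\,r_n^2+o(\beta_n),\end{aligned}$$
where $c=\min\{\theta(1-\mu)/2,\theta^2\}$. To obtain (7), insert this into
$$d_{n+1}^2=\|u_n-x^*\|^2-2\beta_n\langle g_n,u_n-x^*\rangle+\beta_n^2\|g_n\|^2.\qquad\square$$

**Theorem 1** ([5, Theorem 1]). *Under (A1)–(A5), the sequence $\{x_n\}$ of Algorithm 1 converges strongly to the unique $x^*\in\Omega$ such that*
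$$\langle(\rho F-f)x^*,p-x^*\rangle\ge0\qquad\forall p\in\Omega.$$

**Proof.** Let $\ell=\limsup_nd_n^2$. We must show that $\ell=0$. Take $\{n_k\}$ from Lemma 3 with $a_n=d_n^2$. Passing to a subsequence, which preserves (3), we may assume that $x_{n_k+1}\rightharpoonup q$.

*We first claim that, for each fixed $j\ge0$,*
$$r_{n_k-j}\to0,\qquad d_{n_k-j}^2\to\ell,\qquad x_{n_k-j}\rightharpoonup q\qquad(k\to\infty).\tag{8}$$
Suppose that $d_{n+1}^2\to\ell$ and $x_{n+1}\rightharpoonup q$ along some sequence of indices $n\to\infty$. By (7) and the definition of $\ell$,
$$d_{n+1}^2+c\,r_n^2\le d_n^2+o(1)\le\ell+o(1).$$
Hence $r_n\to0$ and $d_n^2\to\ell$ along these indices. Then (6) gives $x_{n+1}-x_n\to0$, so $x_n\rightharpoonup q$ along them as well. Applying this successively to $n=n_k,\ n_k-1,\ n_k-2,\dots$ proves (8).

*Next we claim that $q\in\Omega$.* Given $i\in\{1,\dots,N\}$, choose $m_k\in\{n_k-N+1,\dots,n_k\}$ with $[m_k]=i$. By (8) for $0\le j<N$, and since $w_n-x_n\to0$, we have $w_{m_k}\rightharpoonup q$ and $w_{m_k}-T_iw_{m_k}\to0$. Thus $T_iq=q$ by Lemma 1(ii).

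From now on, all limits are taken along $n=n_k$. Since $r_n\to0$, each of $w_n,y_n,z_n,Tz_n$ differs from $x_n$ by a vector tending to zero in norm. In particular, $z_n\rightharpoonup q$ and $z_n-Tz_n\to0$, so $Tq=q$. Also $y_n\rightharpoonup q$, and for every $x\in C$, inequality (1) gives
$$\langle Ay_n,x-y_n\rangle\ge\Big\langle\frac{w_n-y_n}{\lambda_n}+Ay_n-Aw_n,\ x-y_n\Big\rangle.$$
The right side tends to zero because $A$ is Lipschitzian and $\inf_n\lambda_n>0$. By (A2) and Lemma 2, $q\in\mathrm{VI}(C,A)$. This proves the claim.

*Finally, we show that $\ell=0$.* Dividing (7) by $\beta_n$ and using (3), we get $\langle g_n,u_n-x^*\rangle\le o(1)$. By (6), $u_n-x_n\to0$ and $g_n-Gx_n=\rho(Fv_n-Fx_n)\to0$. Strong monotonicity of $G$ therefore yields
$$\sigma d_n^2+\langle Gx^*,x_n-x^*\rangle\le\langle Gx_n,x_n-x^*\rangle\le o(1).$$
In the limit, $\sigma\ell+\langle Gx^*,q-x^*\rangle\le0$. The second term is nonnegative by (5), so $\ell=0$. □

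The second rule of Ceng and Yao exchanges the two fixed-point evaluations.

**Algorithm 2** ([5]). Proceed as in Algorithm 1, but take $(s_n,t_n)=(T_{[n]}w_n,\,Tz_n)$ in Step 4.

**Theorem 2** ([5, Theorem 2]). *Under (A1)–(A5), the sequence $\{x_n\}$ of Algorithm 2 converges strongly to the point $x^*$ of Theorem 1.*

**Proof.** The proofs of Lemmas 4 and 5, of (6) and of Theorem 1 use only that $s_n$ and $t_n$ are the points $Tz_n$ and $T_{[n]}w_n$ in some order. □

The argument compares with that of [5] as follows.

(i) The single inequality (7) replaces the three estimates of $\|x_{n+1}-x^*\|^2$ derived in [5] for each algorithm. Lemma 3 replaces the lemmas of Xu and Maingé together with the two cases. Beyond (1) and (2), we have quoted only the nonexpansiveness of projections, Banach's contraction principle and basic facts on weak convergence.

(ii) The cluster-point lemma [5, Lemma 10] assumes that the residuals vanish along the whole sequence. In Case 2 of the proof in [5], the estimates give this only along the selected indices, so for $N\ge2$ a further argument is needed there (see Example 1). In our proof, (8) does this job.

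(iii) Nonexpansiveness of $T_i$ was used only to know that $T_i$ is quasi-nonexpansive and $I-T_i$ is demiclosed at zero. The cyclic order was used only to choose $m_k$. Hence, with the other hypotheses unchanged, both theorems hold for any $T_1,\dots,T_N$ having these two properties. They also hold for any order in which, for some fixed $M$, every index occurs in each block of $M$ consecutive steps. One then uses (8) for $0\le j<M$.

## 4. Applicability of the Algorithms

The first example shows that the indices at which the error increases can miss one of the mappings entirely.

**Example 1.** Let $H=C=\mathbf R$, $N=2$, $A=0$, $T=T_1=I$ and $T_2=0$, so that $\Omega=\{0\}$. Take $f\equiv1$, $F=I$, $\rho=1$ and
$$\alpha_n=0,\qquad\gamma_n=\zeta_n=\tfrac12,\qquad\beta_n=\tfrac1{n+2},\qquad\tau_n=\beta_n^2,\qquad x_0=x_1=\tfrac9{10}.$$
Then (A1)–(A5) hold, and Algorithm 1 becomes
$$x_{n+1}-x_n=\begin{cases}\beta_n(1-x_n),&n\text{ odd},\\[2pt] \big(\tfrac14+\tfrac{\beta_n}2\big)\big(\tfrac4{n+4}-x_n\big),&n\text{ even}.\end{cases}$$
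By induction, $\frac4{n+4}<x_n<1$ for all $n\ge1$. Thus $d_{n+1}>d_n$ exactly when $n$ is odd. Maingé's lemma therefore selects only odd indices, where $r_n=0$ whatever the value of $x_n$. The mapping $T_2$, which alone determines $\Omega$, is never evaluated at those indices. Our proof reaches it through (8) with $j=0,1$ and gives $x_n\to0$.

The second example uses the extension in (iii).

**Example 2.** Let $H=\mathbf R^m$ and let $A$ be Lipschitzian and pseudomonotone, so that (A2) holds by continuity. Let $\varphi_1,\dots,\varphi_N:H\to\mathbf R$ be convex, and suppose that
$$\Omega=\{x\in\mathrm{VI}(C,A):\varphi_i(x)\le0,\ i=1,\dots,N\}\ne\emptyset.$$
Choose subgradients $\xi_i(x)\in\partial\varphi_i(x)$ and put
$$T_ix=\begin{cases}x-\dfrac{\varphi_i(x)}{\|\xi_i(x)\|^2}\,\xi_i(x),&\varphi_i(x)>0,\\ x,&\varphi_i(x)\le0.\end{cases}$$
These subgradient projections need not be nonexpansive. However, $T_i$ is quasi-nonexpansive, $\mathrm{Fix}(T_i)=\{\varphi_i\le0\}$, and $I-T_i$ is demiclosed at zero [14, Examples 2.7 and 2.13]. Take $T=F=I$, $\rho=1$, $f\equiv b$ for some $b\in H$, and parameters satisfying (A5). By (iii), both algorithms converge to $P_\Omega b$.
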